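# How Much Exploration Can Pretrained AI Models Replace? Near-Optimal Confidence Balls in Misspecified Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a contextual bandit requires playing actions that appear inferior, and this incurs regret. We ask how much of this regret a pretrained AI model can remove when the confidence set must remain valid even if the model is wrong. The target is a $d$-dimensional linear functional of the mean reward, such as the coefficient of a misspecified linear model. We assume a known context distribution, bounded mean prediction errors, and sub-Gaussian noise. When the AI model predicts the mean rewards correctly, we characterize the smallest valid confidence ball attainable with regret $R$ in $T$ rounds, up to powers of $\log T$, for every context distribution and feature map. For Gaussian features in $d/k$ equally likely segments of dimension $k$, under a gap condition, we also allow prediction error $\delta$. The optimal squared radius is then
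$$\min\Big\{\delta^2+\frac{\sqrt k}{R}+\sqrt{\frac{d}{RT}},\ \frac dR,\ 1\Big\}$$
up to logarithmic factors. In this design, prediction-powered Wald inference has total variance of order at least $d/R$ even with correct predictions, and no fixed sampling policy improves on $\min\{\sqrt d/R,1\}$ by more than a logarithmic factor.

## 1. Introduction

Adaptive experiments in recommendation, mobile health, and clinical research serve two purposes. They should treat participants well, and they should support conclusions about every action under study. These purposes conflict when the reward model may be misspecified. Outcomes cannot then be extrapolated across contexts, so an action must be tried even where it is believed to be poor.

Pretrained AI models offer a possible remedy. Sargent et al. (2026) combine their predictions with unlabeled contexts in the Prediction-Powered Adaptive Inference (PPAI) estimator, and report large gains when exploration is rare. However, their theory takes the policy as given, assumes that it converges, and keeps its sampling probabilities above a constant. Regret is then linear. Moreover, PPAI cannot remove reward noise, whose contribution grows with the dimension of the target.

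This leaves a basic question open: *how much exploration does valid inference still require when the AI model is accurate but cannot be trusted in advance, and how should that exploration be spent?*

We measure precision by the radius of a confidence ball and optimize over all policies and all analyses. Checking the AI model's answer can be far cheaper than estimating the target. The evidence for such a check comes from *pairs* of explored contexts, and a policy that explores rarely can afford to wait for informative pairs.

For example, take $d=\sqrt T$ user segments with one Gaussian feature each. A fully randomized experiment with Wald inference attains squared radius of order $d/T$, at regret of order $T$. If the AI model is correct, the same precision is attainable with regret $\sqrt T$, while every fixed policy needs $T^{3/4}$. These statements hold up to logarithmic factors under the gap condition of Theorem 3.3.

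We make three **contributions**.

1. (**Theory**) For a correct AI model and an arbitrary known context distribution, we show that a geometric quantity determines the optimal radius up to logarithmic factors (Theorem 3.1). A policy that never looks at rewards attains it.
2. (**Method**) For whitened features, we give an explicit procedure that explores one randomly chosen group of contexts at a time. It is valid in finite samples and adapts to the unknown prediction error (Theorem 3.2).
3. (**Robustness and Efficiency**) For segmented Gaussian features, we prove that this procedure is optimal up to logarithmic factors at every error level and regret budget (Theorem 3.3).

### 1.1. Related Work

Our results draw on three literatures.

**Prediction-Powered Inference.** PPI and PPI++ use predictions as control variates (Angelopoulos et al., 2023a;b). Xu et al. (2025) develop the corresponding efficiency theory, and Sargent et al. (2026) treat bandit data. The efficiency results in these papers concern asymptotic variance for a fixed-dimensional target and a given sampling scheme.

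**Inference in Adaptive Experiments.** Guo & Xu (2026) and Leiner et al. (2025) obtain valid inference under misspecification. Simchi-Levi & Wang (2025) show that the minimax product of regret and squared estimation error has constant order in multi-armed bandits. A recent preprint (arXiv:2612.06557) studies related trade-offs between regret and interval length. Li & Simchi-Levi (2026) show that, in fixed dimension, the efficiency bound depends on the design through its average propensity. In our setting the joint selection of contexts matters as well.

**Adaptive Confidence Balls and Active Testing.** For nonadaptive designs, it is classical that confidence balls can replace $d$ by $\sqrt d$ near a good guess (Li, 1989; Baraud, 2004; Robins & van der Vaart, 2006); see also Kong & Valiant (2018). Balcan et al. (2012) and Blum & Hu (2018) show that selecting labels from an unlabeled pool can make the label cost of testing independent of the complexity of a class. Balcan et al. also characterize active testing of Boolean functions through indistinguishable pairs of priors.

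We use these ideas, together with the multiscale allocation of Levin (1987) as presented by Goldreich (2014). To our knowledge, the reduction of the online regret problem to a pairwise geometric quantity is new, as is the explicit frontier in Theorem 3.3.

### 1.2. PPAI Background

Let $\phi(X)\in\mathbb R^d$ be whitened features, so that $\mathbb E[\phi\phi^\top]=I$, and let $f_a$ predict the reward of action $a$. With unlimited unlabeled data and full weight on the predictions, the PPAI least squares estimator is
$$\mathbb E[\phi(X)f_a(X)]+\frac1T\sum_{t=1}^T\frac{1_{A_t=a}}{\pi_t(a)}\,\phi(X_t)\big(Y_t-f_a(X_t)\big).$$
Suppose that the noise has unit variance and that playing $a$ at $x$ loses $\Delta(x)$. A limiting policy $\bar\pi$ then spends regret $R=T\,\mathbb E[\bar\pi\Delta]$ on this action. For any predictor and tuning parameter, the covariance $\Sigma$ in Theorem 3.7 of Sargent et al. (2026) satisfies
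$$\frac{\operatorname{tr}\Sigma}{T}\ \ge\ \frac1T\,\mathbb E\Big[\frac{\|\phi\|^2}{\bar\pi}\Big]\ \ge\ \frac{\big(\mathbb E[\|\phi\|\sqrt\Delta]\big)^2}{R}.\tag{1}$$
The first inequality keeps only the noise term, and the second is Cauchy–Schwarz. In the design of Theorem 3.3, the right side has order $d/R$.

## 2. Problem Setting

There is a finite set of actions. At each time $t=1,\dots,T$:

1. A context $X_t\sim\mathcal P_X$ arrives, independently of the past.
2. The decision-maker chooses $A_t$ using $X_t$, the history, and auxiliary randomness.
3. The reward $Y_t=Y_t(A_t)$ is revealed.

Contexts and potential outcomes are i.i.d. over time, and $\mu_b(x)=\mathbb E[Y(b)\mid X=x]$.

The AI model supplies predictions $f_b(x)\in[0,1]$ and recommends an action $a^f(x)\in\arg\max_b f_b(x)$. We fix an action $a$ of interest, with predicted gap $\Delta(x)=f_{a^f(x)}(x)-f_a(x)$. Regret is the reward lost by departing from the recommendation:
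$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E\big[\mu_{a^f(X_t)}(X_t)-\mu_{A_t}(X_t)\big].$$
This is the usual regret whenever the recommendation is optimal. Our lower bounds constrain regret only in such environments.

For a feature map $\phi$ with $\mathbb E\|\phi\|^2<\infty$, the target and its predicted value are
$$\theta^*=\mathbb E[\phi(X)Y(a)],\qquad \theta^f=\mathbb E[\phi(X)f_a(X)].$$
Taking $\phi(x)=\mathbb E[XX^\top]^{-1}x$ gives the misspecified linear bandit parameter. We write $r=\mu_a-f_a$ and $W_t=Y_t(a)-f_a(X_t)$, so that $\theta^*-\theta^f=\mathbb E[\phi r]$.

**Assumption 2.1** (Unlabeled data). $\mathcal P_X$ is known and can be sampled.

**Assumption 2.2** (Rewards). For all $b$ and $x$, we have $|\mu_b(x)-f_b(x)|\le1$. Given $X=x$, the noise $Y(b)-\mu_b(x)$ is sub-Gaussian with variance proxy 1.

Assumption 2.1 idealizes abundant unlabeled data. Assumption 2.2 imposes no linearity or smoothness, and it implies $\mathbb E[W_t^2\mid X_t]\le2$. Let $\mathcal E$ be the class of environments that satisfy it. Let $\mathcal E(\delta)$ be the subclass with $\|\mu_b-f_b\|_{L^2}\le\delta$ for all $b$. Let $P_0\in\mathcal E(0)$ be the environment with standard Gaussian noise.

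Fix $\alpha\in(0,0.1]$. A *procedure* is a policy together with a reported Euclidean ball, with center $\hat\theta$ and radius $\hat w\in[0,\infty]$. It is *valid* if the ball contains $\theta^*$ with probability at least $1-\alpha$ in every environment in $\mathcal E$.

**Definition 2.3** (Optimal radius). $w^*(R,\delta)$ is the infimum of all $w$ for which some valid procedure has $\mathrm{Reg}\le R$ and $\mathbb P(\hat w\le w)\ge1-\alpha$ throughout $\mathcal E(\delta)$.

Throughout, $1\le R\le T$ and $T\ge T_0$. The positive constants $c$, $C$, and $T_0$ depend only on $\alpha$ unless stated otherwise.

### 2.1. Warm-Up: Segmented Linear Bandits

In the *segmented design*, $X=(\ell,\zeta)$, where $\ell$ is uniform on $\{1,\dots,m\}$ and $\zeta\sim\mathcal N(0,I_k)$ is independent of $\ell$. The features
$$\phi(X)=\sqrt m\,e_\ell\otimes\zeta\in\mathbb R^d,\qquad d=mk,$$
fit a separate linear model in each segment. The case $m=1$ gives Gaussian contexts, as in the simulations of Sargent et al. (2026).

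The following heuristic explains the rates that we prove later. The products $\langle\phi(X_s),\phi(X_t)\rangle W_sW_t$ with $s\ne t$ have mean $\|\theta^*-\theta^f\|^2$. Averaging them over $R$ uniformly explored rounds resolves this squared distance down to $\sqrt d/R$.

Only pairs in the same segment contribute, so it is better to explore a few segments intensively. A policy can collect all $R$ labels from a fraction $R/T$ of the population, or from a single segment if that is larger. The relevant dimension falls to about $k+dR/T$, and the resolution becomes
$$\frac{\sqrt k}{R}+\sqrt{\frac d{RT}}.$$
Such a policy could miss a large error confined to a few segments. It must therefore be combined with broader and shallower checks.

## 3. Our Method under General Features

A *selection rule* is a randomized rule that observes $X_1,\dots,X_T$ in order and, after each $X_t$, decides irrevocably whether to put $t$ in a set $S$. Its *cost* is $\mathbb E\sum_{t\in S}\Delta(X_t)$. For a map $u$ from contexts to a Euclidean space of any finite dimension, let
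$$\Gamma(u,S)=\Big(\sum_{s,t\in S,\ s\ne t}\langle u(X_s),u(X_t)\rangle^2\Big)^{1/2}.$$
Define
$$\Psi(R)=\sup\Big\{\big\|\mathbb E[\phi u^\top]\big\|_F^2:\ \sup_x\|u(x)\|\le1,\ \ \mathbb E\,\Gamma(u,S)\le1\text{ for every rule of cost at most }R\Big\}.\tag{2}$$

The map $u$ describes a random prediction error with covariance $\langle u(x),u(x')\rangle$. The objective is the mean squared displacement of the target that this error causes. The constraint says that no affordable rule can gather much pairwise correlation. Thus $\Psi$ is a modulus of continuity in the spirit of Donoho & Liu (1991). It depends only on $\mathcal P_X$, $\phi$, $\Delta$, $T$, and $R$.

**Theorem 3.1** (Optimal radius with correct predictions). *Under Assumptions 2.1 and 2.2, for every $\mathcal P_X$, $\phi$, and $f$,*
$$\frac{c\,\Psi(R)}{\log T}\ \le\ w^*(R,0)^2\ \le\ C\,\Psi(R)\log^3T .$$
*The upper bound is attained by a policy whose actions do not depend on the rewards.*

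The dimension $d$ does not enter the constants or the logarithms. For a scalar target, the choice $u=\operatorname{sign}(\phi)\sqrt{\Delta/R}$ is feasible because $\Gamma(u,S)\le\sum_{t\in S}u(X_t)^2$. Hence $\Psi(R)\ge(\mathbb E[|\phi|\sqrt\Delta])^2/R$, which matches (1). Large savings therefore require a vector target.

Each direction of the proof has an obstacle. For the lower bound, a policy can steer toward contexts where past rewards suggest an error. We show that this gains only a logarithmic factor. For the upper bound, convex duality gives a quadratic statistic with a large *mean* under every alternative, but that mean may come from very rare events. We run many copies of the selection rule, fed mostly with unlabeled contexts, so that rare events occur within the same horizon and regret budget.

The policy in Theorem 3.1 comes from a minimax argument, and we do not claim that it can be computed efficiently. Algorithm 1 is explicit and also tolerates prediction error. It uses a finite partition of the context space into cells. For each cell $i$, let $\psi_i$ list a basis for the span of the coordinates of $\phi$ on that cell, orthonormal under the conditional law of $X$.

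---

**Algorithm 1** Multiscale check of the AI model

**Input:** budget $R$, and cells with bases $\psi_i$ of size at most $k$.

1. Play $a$ in the first $n_{\rm est}=\lfloor R/6\rfloor$ rounds. Form the ball with center $\theta^f+n_{\rm est}^{-1}\sum_{t\le n_{\rm est}}\phi(X_t)W_t$ and squared radius $4d/(\alpha n_{\rm est})$. Skip this step if $n_{\rm est}=0$.
2. Set $z_j=2^jC_1\sqrt k\log^2T/R$, where $C_1$ is a large constant. Let $L$ be the least odd integer at least $16\log T$. For each $j\ge0$ with $z_j\le1$, repeat the following $2^j$ times:
   - Draw a cell $i$ with its probability under $\mathcal P_X$.
   - Play $a$ in that cell and $a^f$ elsewhere, until $L$ blocks of $n=\lceil1000\sqrt k/z_j\rceil$ labels from the cell are collected.
   - In each block, compute $\frac1{n(n-1)}\sum_{s\ne t}\langle\psi_i(X_s),\psi_i(X_t)\rangle W_sW_t$.
   - Raise an alarm if the median over blocks is at least $3z_j/4$.
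3. Let $N$ be the number of alarms. Form the ball with center $\theta^f$ and squared radius $\min\{1,\,z_0(4N+4/\alpha+1)\}$. Use radius 1 if the horizon ended during step 2.
4. Follow $a^f$ in any remaining rounds.

**return** the smaller ball.

---

**Theorem 3.2** (Adaptation to prediction error). *Suppose that Assumptions 2.1 and 2.2 hold, that $\mathbb E[\phi\phi^\top]=I$, and that each cell has probability at least $R/T$. Then Algorithm 1 is valid. In every environment in $\mathcal E$, it has $\mathrm{Reg}\le R$ and, with probability at least $1-\alpha$,*
$$\hat w^2\le C\min\Big\{\|\mu_a-f_a\|_{L^2}^2+\frac{\sqrt k\log^2T}{R},\ \frac dR,\ 1\Big\}.$$

A single cell is always admissible, with $k=d$. Finer partitions help when the features have low local dimension. Our last result shows that the algorithm is nearly optimal in the segmented design.

**Theorem 3.3** (Explicit frontier). *Consider the segmented design under Assumptions 2.1 and 2.2. Suppose that $\mathbb P(\Delta(X)\ge\Delta_0)\ge\Delta_0$ for some $\Delta_0>0$, on which the constants may also depend.*

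*(i) For $\delta\in[0,1]$, let*
$$\omega=\min\Big\{\delta^2+\frac{\sqrt k}{R}+\sqrt{\frac d{RT}},\ \frac dR,\ 1\Big\}.$$
*Then $c\,\omega/\log^{3/2}T\le w^*(R,\delta)^2\le C\,\omega\log^2T$. Algorithm 1 attains the upper bound without knowing $\delta$.*

*(ii) Suppose that, under $P_0$, a valid procedure has $\mathbb P(\hat w\le w)\ge1-\alpha$ and sampling probabilities $\pi_t(a\mid x)\le\bar\pi(x)$. Here $\bar\pi$ is a nonrandom function with $T\,\mathbb E[\bar\pi\Delta]\le R$. Then*
$$w^2\ge \frac{c\min\{\sqrt d/R,\,1\}}{\log T}.$$

Part (ii) covers every fixed policy, including $\epsilon$-greedy exploration around the AI recommendation. Its loss relative to part (i) can reach a factor of $\sqrt d$, up to logarithms.

We have not determined the exact logarithmic factors. For general features, the optimal radius when $\delta>0$ also remains open.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 2023a.
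- Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023b.
- Balcan, M.-F., Blais, E., Blum, A., and Yang, L. Active property testing. *FOCS*, 2012.
- Baraud, Y. Confidence balls in Gaussian regression. *Ann. Statist.*, 2004.
- Blum, A. and Hu, L. Active tolerant testing. *COLT*, 2018.
- de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.
- Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Goldreich, O. On multiple input problems in property testing. *RANDOM*, 2014.
- Guo, Y. and Xu, Z. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Leiner, J., Dunn, R., and Ramdas, A. Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218, 2025.
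- Levin, L. A. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
- Li, J. and Simchi-Levi, D. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.
- Li, K.-C. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989.
- *Optimal regret-inference tradeoffs in bandits: A geometric characterization.* arXiv:2612.06557, 2026.
- Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Sargent, G., Sun, W. W., Zhang, Z., and Liu, Y. Prediction-powered adaptive inference with pretrained AI models for contextual bandits. *ICML*, 2026.
- Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 2025.
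- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Xu, Z., Witten, D., and Shojaie, A. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

# A. Proofs of Main Results

We use two published results.

- **Minimax theorem** (Sion, 1958). If $\mathcal B$ and $\mathcal C$ are nonempty convex subsets of a Hilbert space and $\mathcal C$ is weakly compact, then $\sup_{b\in\mathcal B}\inf_{K\in\mathcal C}\langle b,K\rangle=\inf_{K\in\mathcal C}\sup_{b\in\mathcal B}\langle b,K\rangle$.
- **Hanson–Wright inequality** (Rudelson & Vershynin, 2013). Suppose that $V$ has independent centered sub-Gaussian coordinates with variance proxy 1, and that $B$ has zero diagonal. Then $\mathbb P(V^\top BV>y\|B\|_F)\le2e^{-cy}$ for $y\ge1$, where $c>0$ is absolute.

## A.1. Proof of Theorem 3.1

*Proof.* Under $P_0$, all rewards can be generated from the contexts and auxiliary randomness. The set $\{t:A_t=a\}$ is therefore a selection rule, and its cost is at most $\mathrm{Reg}$. The lower bound now follows from Lemma B.3.

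For the upper bound, write $\Psi=\Psi(R)$. If $\Psi=0$, feasibility of $u=r/\sqrt T$ shows that $\theta^*=\theta^f$ throughout $\mathcal E$. We may thus assume $\Psi>0$. Let $C_0$ be a large absolute constant, and set
$$J=\lfloor\log_2T\rfloor,\qquad \nu=\lceil2\log(1/\alpha)\rceil,\qquad p_j=\frac{1}{2(J+1)\nu2^j},\qquad \tau_j=\frac{16C_0\log T}{p_j},$$
$$\Lambda=2(J+2)\tau_0,\qquad w^2=2\Lambda\Psi .$$
Then $w^2\le C\Psi\log^3T$. Let $\mathcal R=\{r:|r|\le1,\ \|\mathbb E[\phi r]\|\ge w\}$. If $\mathcal R$ is empty, the ball of radius $w$ around $\theta^f$ is always valid. We assume that it is nonempty.

**Step 1: one statistic for all alternatives.** Call $(S,H)$ a *probe* if $S$ is a selection rule of cost at most $R$ and $H$ is a symmetric $T\times T$ matrix with the following properties:

- It is a function of the contexts and auxiliary randomness.
- It vanishes on the diagonal and outside $S\times S$.
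- It satisfies $\|H\|_F\le1$.

Each probe defines a linear functional
$$K\mapsto\mathbb E\sum_{s\ne t}H_{st}K(X_s,X_t)$$
on $L^2(\mathcal P_X\otimes\mathcal P_X)$, of norm at most $T$. These functionals form a convex set $\mathcal B$, because probes can be mixed by an initial coin toss.

Consider a finite convex combination $K=\sum_i\lambda_i\,r_i\otimes r_i$ with $r_i\in\mathcal R$, and put $u=(\sqrt{\lambda_i}\,r_i)_i$. Then $\|u\|\le1$ and $\|\mathbb E[\phi u^\top]\|_F^2\ge2\Lambda\Psi$. Hence $u/\sqrt\Lambda$ is infeasible in (2), so some affordable rule has $\mathbb E\,\Gamma(u,S)>\Lambda$. Take $H$ proportional to the off-diagonal entries of $K$ on $S$, with unit norm when these are nonzero. This gives a probe whose value at $K$ exceeds $\Lambda$.

By continuity, $\sup_{b\in\mathcal B}\langle b,K\rangle\ge\Lambda$ on the closed convex hull of $\{r\otimes r:r\in\mathcal R\}$. This hull is bounded, hence weakly compact. The minimax theorem gives a single probe such that
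$$\mathbb E[\mathbf r^\top H\mathbf r]\ge\Lambda/2\quad\text{for all }r\in\mathcal R,\qquad \mathbf r=(r(X_t))_{t\le T}.\tag{3}$$

**Step 2: the procedure.** A *run* with parameter $p$ feeds $T$ contexts to this probe. At position $t$, it uses an independent coin $\eta_t\sim\mathrm{Bernoulli}(p)$.

- If $\eta_t=0$, it feeds a fresh unlabeled context.
- If $\eta_t=1$, it feeds the next real context. It plays $a$ if the rule selects $t$, and $a^f$ otherwise.

The fed contexts are i.i.d. and independent of the coins. Within a run, we index contexts and residuals by position. Let $H'$ be $H^2$ with its diagonal set to zero. The run raises an alarm if, for some $B\in\{H,H'\}$,
$$\sum_{s\ne t}B^\eta_{st}W_sW_t>C_0\log T\,\|B^\eta\|_F,\qquad B^\eta_{st}=\eta_s\eta_tB_{st}.\tag{4}$$
Both matrices are supported on $S\times S$, so (4) uses only observed rewards.

For each $j=0,\dots,J$, perform $\nu2^j$ runs with parameter $p_j$, one after another. Then follow $a^f$ in any remaining rounds. Report the ball around $\theta^f$ with radius $w$ if there is no alarm, and with infinite radius otherwise.

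The parameters of all runs sum to $1/2$. By Chernoff's bound, the runs need more than $T$ real rounds with probability at most $e^{-T/6}$. We toss the coins in advance. In this exceptional case, we follow $a^f$ throughout and report infinite radius. It therefore suffices to analyze the runs on an unending stream, where they are independent.

**Step 3: correct predictions.** In $\mathcal E(0)$, a run with parameter $p$ has regret at most $pR$, so $\mathrm{Reg}\le R/2$. Given all contexts and auxiliary randomness, the residuals are independent, centered, and sub-Gaussian. For large $C_0$, the Hanson–Wright inequality bounds each run's alarm probability by $T^{-3}$. There are at most $2\nu T$ runs. The radius is therefore $w$ with probability at least $1-2\nu T^{-2}-e^{-T/6}\ge1-\alpha$.

**Step 4: validity.** If $r\notin\mathcal R$, the ball always covers. Suppose that $r\in\mathcal R$, and let
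$$Z=\max\{\mathbf r^\top H\mathbf r,\ \|H\mathbf r\|^2\}.$$
The law of $Z$ is the same in every run. Since $Z\le T<\tau_{J+1}$ and $\tau_j=2^j\tau_0$,
$$Z\le\tau_0+\sum_{j=0}^J\tau_j1_{Z\ge\tau_j}.$$
By (3), $\mathbb EZ\ge(J+2)\tau_0$. Hence $\mathbb P(Z\ge\tau_j)\ge2^{-j}$ for some $j\le J$. By Lemma B.4, each run at this level raises an alarm with probability at least $2^{-j-1}$. The probability that none does is at most $e^{-\nu/2}\le\alpha$. $\square$

## A.2. Proof of Theorem 3.2

*Proof.* Let $Z_i=\|\mathbb E[\psi_ir\mid\text{cell }i]\|^2\in[0,1]$. Let $\bar Z$ be its average, weighted by the cell probabilities. Then $\bar Z$ is the squared norm of the projection of $r$ onto the sum of the local feature spaces. That sum contains the orthonormal coordinates of $\phi$, so
$$\|\theta^*-\theta^f\|^2\le\bar Z\le\|r\|_{L^2}^2\le1.\tag{5}$$

**Regret and duration.** There are at most $1+\log_2T$ levels, and each uses at most $2000L\sqrt k/z_0$ labels. Choose $C_1$ so that step 2 uses at most $\alpha R/6$ labels. The algorithm then departs from $a^f$ at most $R/3$ times. Each departure loses at most 3, so $\mathrm{Reg}\le R$.

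The expected wait for a label is at most $T/R$, and at least $5T/6$ rounds remain after step 1. By Markov's inequality, step 2 fails to finish with probability at most $\alpha/5$. Radius 1 is always valid by (5), so we may analyze step 2 on an unending stream.

**One check.** Each block statistic is a U-statistic with mean $Z_i$. Because $\mathbb E[W^2\mid X]\le2$, its first projection has variance at most $2Z_i$ and its kernel has second moment at most $4k$. Its variance is therefore at most $8Z_i/n+16k/n^2$.

By Chebyshev's inequality, it lies within $\max\{Z_i,z_j\}/4$ of $Z_i$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-L/8}\ge1-T^{-2}$. An alarm thus has probability at least $1/2$ if $Z_i\ge z_j$, and at most $T^{-2}$ if $Z_i<z_j/2$.

**The alarm count.** For $z\in[0,1]$, summing over the levels gives
$$\sum_jz_j1_{z_j\le z}\ge z-z_0,\qquad\sum_jz_j1_{z_j\le2z}\le4z,\qquad\sum_jz_j\le2.$$
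Level $j$ has $z_j/z_0$ checks, and $2T^{-2}\le z_0$. Consequently,
$$\tfrac12(\bar Z-z_0)\le z_0\,\mathbb EN\le4\bar Z+z_0.\tag{6}$$
The checks are independent, so $\operatorname{Var}N\le\mathbb EN$. With probability at least $1-\alpha/2$,
$$N\ge\mathbb EN-\sqrt{2\,\mathbb EN/\alpha}\ge\tfrac12\mathbb EN-1/\alpha.$$
On this event, (6) gives $\bar Z\le z_0(4N+4/\alpha+1)$, and the second ball covers by (5).

The center of the first ball has mean squared error at most $2d/n_{\rm est}$. That ball therefore also covers with probability at least $1-\alpha/2$. A union bound proves validity.

**Radius.** With probability at least $1-\alpha$, step 2 finishes and $N\le2\,\mathbb EN/\alpha$. By (5) and (6), the second squared radius is then at most $C\min\{\|r\|_{L^2}^2+z_0,1\}$. The first is at most $Cd/R$ when $R\ge6$. When $R<6$, we have $\hat w^2\le1\le6d/R$. $\square$

## A.3. Proof of Theorem 3.3

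*Proof.* **Upper bound.** Let $g=\lceil mR/T\rceil\le m$. Merge the segments into cells that each contain between $g$ and $2g$ segments. Each cell has probability at least $R/T$ and local dimension at most $2k+2dR/T$. Theorem 3.2 gives the upper bound in (i).

**A family of perturbations.** Let $\mathcal X_0=\{\Delta\ge\Delta_0\}$. For $\rho\in(0,1]$ and a set $\mathcal X_1\subseteq\mathcal X_0$ of probability at least $\Delta_0/2$, put
$$u=\rho\,1_{\mathcal X_1}\phi/\|\phi\|,\qquad M=\mathbb E[\phi u^\top].$$
Lemma B.1 gives $\mathbb P\big(\|\phi\|\le\Delta_0\sqrt d/(4\sqrt e)\big)\le\Delta_0/4$. Hence $\operatorname{tr}M\ge c_0\rho\sqrt d$, where $c_0=\Delta_0^2/(16\sqrt e)$. By symmetry, $\mathbb E[\phi\phi^\top/\|\phi\|]=(\mathbb E\|\phi\|/d)I$. It follows that
$$\|M\|_F^2\ge c_0^2\rho^2,\qquad 0\preceq M\preceq(\rho/\sqrt d)I.\tag{7}$$

The inner product $\langle u(X_s),u(X_t)\rangle$ is zero unless both contexts lie in $\mathcal X_1$ and in the same segment. In that case it equals $\rho^2\kappa_{st}$, where $\kappa_{st}$ is the cosine of the angle between $\zeta_s$ and $\zeta_t$. For uniform directions in $\mathbb R^k$,
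$$\mathbb E\kappa_{st}^2=1/k,\qquad\mathbb P(\kappa_{st}^2>y)\le2e^{-ky/2}.$$

**Part (ii).** Take $\mathcal X_1=\{x\in\mathcal X_0:\bar\pi(x)\le2R/(T\Delta_0^2)\}$. By Markov's inequality, this set has probability at least $\Delta_0/2$. For $S=\{t:A_t=a\}$, successive conditioning gives
$$\mathbb E\,\Gamma(u,S)^2\le(2R/\Delta_0^2)^2\rho^4/d.$$
This is at most 1 for $\rho^2=c\min\{\sqrt d/R,1\}$. Lemma B.3 and (7) prove (ii).

**Part (i), correct predictions.** Take $\mathcal X_1=\mathcal X_0$ and any rule of cost at most $R$. Let $n$ count the selected contexts in $\mathcal X_0$, and let $n_2$ count the ordered pairs of them that share a segment. Then $\mathbb En\le R/\Delta_0$ and $n_2\le n^2$.

Each selection is made before later contexts arrive, so $\mathbb En_2\le2(T/m)\,\mathbb En$. Moreover, the expected number of pairs with $\kappa_{st}^2>8\log T/k$ is at most $2T^{-2}$. Therefore
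$$\mathbb E\,\Gamma(u,S)\le\rho^2\Big(C\sqrt{\frac{\log T}{k}}\,\min\Big\{R,\sqrt{\frac{RT}m}\Big\}+\frac{\sqrt2}T\Big).$$
Let $\omega_0=\min\{\sqrt k/R+\sqrt{d/(RT)},\,1\}$. The map $u$ is feasible in (2) when $\rho^2=c\,\omega_0/\sqrt{\log T}$. By (7) and Theorem 3.1,
$$w^*(R,\delta)^2\ge w^*(R,0)^2\ge c\,\omega_0/\log^{3/2}T.\tag{8}$$

**Part (i), prediction error.** Let $\delta>0$, and suppose that a procedure attains $w$ in Definition 2.3. Keep $\mathcal X_1=\mathcal X_0$, and take
$$\rho^2=c_1\min\{\delta^2,\ d/R,\ 1/\log T\}$$
for a small constant $c_1$. Draw $\xi\sim\mathcal N(0,I_d)$, and let $G=\langle\xi,u\rangle$. Let $r_\xi$ be $G$ clipped to $[-\Delta_0/2,\Delta_0/2]$. Modify $P_0$ by adding $r_\xi$ to the mean of action $a$.

Since $\mathbb E\|r_\xi\|_{L^2}^2\le\rho^2$, this environment belongs to $\mathcal E(\delta)$ with probability at least $0.99$. The recommendation remains optimal, and each play of $a$ in $\mathcal X_0$ loses at least $\Delta_0/2$. Let $n$ count these plays. With probability at least $0.99(1-2\alpha-0.01)>3/4$,
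$$n\le200R/\Delta_0\qquad\text{and}\qquad\|\hat\theta-\theta^*\|\le w.$$

We next replace $r_\xi$ by $G$. By Lemma B.2, this changes the joint law of $\xi$ and the data by at most $2T^{-3}$ in total variation. That lemma and Bessel's inequality also give $\|\mathbb E_X[\phi(G-r_\xi)]\|\le\rho/T$ with probability at least $1-4T^{-2}$. In the unclipped model, therefore, with probability at least $1/2$,
$$n\le200R/\Delta_0\qquad\text{and}\qquad\|\hat\theta-\theta^f-M\xi\|\le w+\rho/T.\tag{9}$$

In that model, the posterior of $\xi$ is Gaussian with covariance $(I+F)^{-1}\succeq I-F$. Here $F=\sum_{t:A_t=a}u(X_t)u(X_t)^\top$ has trace $n\rho^2$. By (7), the posterior covariance of $M\xi$ has trace at least
$$c_0^2\rho^2-n\rho^4/d.$$
For small $c_1$, this is at least $c_0^2\rho^2/2$ whenever $n\le200R/\Delta_0$. Applying Lemma B.1 to (9), conditionally on the data, yields $w\ge c\rho$. Together with (8), this proves the lower bound in (i). $\square$

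# B. Lemmas

**Lemma B.1** (Small balls). *Let $V$ be a Gaussian vector with arbitrary mean and covariance $\Sigma\ne0$. Then $\mathbb P(\|V\|\le y)\le y\sqrt{e/\operatorname{tr}\Sigma}$ for $y>0$.*

*Proof.* We have $\mathbb Ee^{-\lambda\|V\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le(2\lambda\operatorname{tr}\Sigma)^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2y^2)$. $\square$

**Lemma B.2** (Clipping). *Let $G$ be a centered Gaussian variable with variance at most $\rho^2$, and let $b\ge\rho\sqrt{8\log T}$. Then $\mathbb P(|G|>b)\le2T^{-4}$ and $\mathbb E(|G|-b)_+^2\le4\rho^2T^{-4}$.*

*Proof.* For $y\ge0$, we have $\mathbb P(|G|>b+y)\le2T^{-4}e^{-y^2/(2\rho^2)}$. Set $y=0$ for the first claim, and integrate against $2y\,dy$ for the second. $\square$

**Lemma B.3** (Lower bound for a given procedure). *Suppose that a valid procedure has $P_0(\hat w\le w)\ge1-\alpha$. Let $S=\{t:A_t=a\}$ under $P_0$. Define $\Psi_S$ as in (2), but impose $\mathbb E\,\Gamma(u,S)\le1$ only for this rule. Then $w^2\ge c\,\Psi_S/\log T$.*

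*Proof.* Assume $\Psi_S>0$, and choose a feasible $u$ with $\|\mathbb E[\phi u^\top]\|_F^2\ge\Psi_S/2$. Put $\gamma^2=1/(8\log T)$ and $v=\gamma u$. Let $G=\langle\xi,v\rangle$ for a standard Gaussian vector $\xi$, and let $r_\xi$ be $G$ clipped to $[-1,1]$.

Let $P_\xi\in\mathcal E$ agree with $P_0$ except that
$$Y(a)\mid X=x\ \sim\ \mathcal N\big(f_a(x)+r_\xi(x),\ 1-\|v(x)\|^2\big).$$
Let $Q$ be the law of the data averaged over $\xi$, with $G$ in place of $r_\xi$. By Lemma B.2, $Q$ is within $2T^{-3}$ of $\mathbb E_\xi P_\xi$ in total variation. All limits below are uniform over the problem instance and the procedure.

**The likelihood ratio.** Let $K$ be the matrix indexed by $S$ with zero diagonal and off-diagonal entries $\langle v(X_s),v(X_t)\rangle$. Write $W=(W_t)_{t\in S}$. The policy and context factors cancel in $dQ/dP_0$. Integrating out $\xi$ leaves the ratio of the $\mathcal N(0,I+K)$ and $\mathcal N(0,I)$ densities at $W$.

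Suppose that $\|K\|_F\le1/2$. Then $\log\det(I+K)\le\operatorname{tr}K=0$ and $I-(I+K)^{-1}\succeq K-2K^2$. Hence
$$\log\frac{dQ}{dP_0}\ge\tfrac12W^\top KW-\|KW\|^2.\tag{10}$$

**The effect of adaptivity.** The matrix $K$ may depend on $W$. For each $t\le T$, define
$$m_t^-=\sum_{s\in S,\,s<t}\langle v(X_s),v(X_t)\rangle W_s,$$
and define $m_t^+$ likewise with $s>t$. Let $V_t^\pm$ be the corresponding sums of squared coefficients.

Under $P_0$, each sum is a martingale with conditionally Gaussian increments. For $m_t^-$, this holds after conditioning on $X_t$, which is independent of the earlier rounds. Each pair $(m,V)=(m_t^\pm,V_t^\pm)$ therefore satisfies $\mathbb Ee^{\lambda m-\lambda^2V/2}\le1$.

Following the method of mixtures (de la Peña et al., 2004), integrate over $\lambda\sim\mathcal N(0,T^2)$ to obtain
$$\mathbb E\Big[(1+T^2V)^{-1/2}\exp\frac{m^2}{2(V+T^{-2})}\Big]\le1.$$
Since $1+T^2V\le T^3$, Markov's inequality gives $m^2\le7(V+T^{-2})\log T$ except with probability $T^{-2}$. By a union bound, with probability at least $1-2/T$,
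$$D:=\sum_{t\in S}\big[(m_t^-)^2+(m_t^+)^2\big]\le7\big(\|K\|_F^2+2/T\big)\log T.$$
Feasibility of $u$ gives $\mathbb E\|K\|_F\le1/(8\log T)$. Thus both $\|K\|_F$ and $D$ tend to zero in $P_0$-probability.

We have $\|KW\|^2\le2D$. Also, $\frac12W^\top KW=\sum_{t\in S}m_t^-W_t$ is a martingale with predictable quadratic variation at most $D$. Stopping it before this variation exceeds $\epsilon$ gives
$$P_0\big(|\tfrac12W^\top KW|>\epsilon^{1/4}\big)\le P_0(D>\epsilon)+\sqrt\epsilon.$$
The right side of (10) therefore tends to zero in probability. It follows that $Q(E)\ge P_0(E)-o(1)$ for every event $E$.

**Consequence of validity.** Let $E$ be the event that $\hat w\le w$ and the ball contains $\theta^f$. Then $P_0(E)\ge0.8$. On the other hand, $P_\xi(E)\le0.1$ whenever $\|\mathbb E_X[\phi r_\xi]\|>2w$. Hence
$$\mathbb P\big(\|\mathbb E_X[\phi r_\xi]\|\le2w\big)\ge0.7-o(1).\tag{11}$$

To remove the clipping, let $h_\xi=G-r_\xi$. Expand $\xi\mapsto h_\xi(x)$ in an orthonormal basis of $L^2$ of the Gaussian law, with coefficients $h_i(x)$. Lemma B.2 gives $\sum_ih_i(x)^2\le4\gamma^2T^{-4}$.

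Every map whose squared norm is at most $1/T$ is feasible for $\Psi_S$. Apply this to rescaled finite truncations of $(h_i)_i$. Parseval's identity then gives
$$\mathbb E_\xi\|\mathbb E_X[\phi h_\xi]\|^2=\sum_i\|\mathbb E[\phi h_i]\|^2\le4\gamma^2T^{-3}\Psi_S.$$
Let $M=\mathbb E[\phi v^\top]$. Combining the last bound with (11) and Markov's inequality shows that, for large $T$,
$$\mathbb P\big(\|M\xi\|\le2w+\gamma\sqrt{\Psi_S}/T\big)\ge1/2.$$
Since $\|M\|_F^2\ge\gamma^2\Psi_S/2$, Lemma B.1 gives $w\ge c\gamma\sqrt{\Psi_S}$. $\square$

**Lemma B.4** (Power of one run). *Consider a run with parameter $p$ from Appendix A.1, in any environment in $\mathcal E$. Condition on its contexts and on $(S,H)$. If $pZ\ge16C_0\log T$ and $C_0$ is large enough, the run raises an alarm with probability at least $1/2$.*

*Proof.* Both $H$ and $H'$ have Frobenius norm at most 1. We first show that one of them, denoted by $B$, satisfies
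$$\mathbf r^\top B\mathbf r\ge Z/2,\qquad\|B\mathbf r\|^2\le4Z.\tag{12}$$
If $Z=\mathbf r^\top H\mathbf r$, take $B=H$. Otherwise $Z=\|H\mathbf r\|^2\ge2$, and we take $B=H'$. The diagonal of $H^2$ is nonnegative and sums to at most 1, and $|r|\le1$. Hence
$$\mathbf r^\top H'\mathbf r\ge Z-1,\qquad\|H'\mathbf r\|\le\sqrt Z+1,$$
which proves (12).

Extend the residuals to the unlabeled positions by independent draws from the same conditional law. This does not affect (4). The variables $U_t=\eta_tW_t/p$ are then independent, with means $r(X_t)$ and variances at most $2/p$. Since $B$ has zero diagonal, $U^\top BU$ has mean $\mathbf r^\top B\mathbf r$ and variance at most
$$\frac{8\|B\mathbf r\|^2}{p}+\frac{8\|B\|_F^2}{p^2}\le\frac{32Z}p+\frac8{p^2}.$$
By Chebyshev's inequality,
$$\mathbb P\big(U^\top BU<Z/4\big)\le\frac{512}{pZ}+\frac{128}{(pZ)^2}\le\frac14.$$
Moreover, $\mathbb E\|B^\eta\|_F^2\le p^2$, so $\mathbb P(\|B^\eta\|_F>2p)\le1/4$. Outside these two events,
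$$\sum_{s\ne t}B^\eta_{st}W_sW_t=p^2\,U^\top BU\ge4C_0\,p\log T>C_0\log T\,\|B^\eta\|_F.$$
This is the alarm condition (4). $\square$
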